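# Tight Staleness Dependence in Asynchronous Byzantine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Byzantine learning must cope with stale messages and corrupted messages at the same time. The buffered method BASGD of Yang and Li has an $O(\tau_{\max}/\sqrt T)$ guarantee up to a non-vanishing error, and its authors ask whether this dependence on the staleness $\tau_{\max}$ is tight. We determine the minimax error for smooth non-convex objectives when each iteration hears from $B$ of $m$ workers and any $r$ of these messages may be corrupted. The upper bound is attained by a new method, accumulated asynchronous SGD (AASGD). The lower bound holds for all randomized methods. The two match up to absolute constants when $r\le B/3$ and the staleness bound satisfies $\tau\ge4m/B$. For i.i.d. data and $B\le m/2$, the leading term has order $\sqrt{\min\{r\tau+1,m\}/(BT)}$. For heterogeneous data, reaching an error below the heterogeneity level costs a term of order $\tau\sqrt{r/(mT)}$. Our upper bounds are dimension-free, need no bound on the gradients, and have no error floor caused by sampling noise.

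**Keywords:** asynchronous Byzantine learning, staleness, buffer, minimax rate, stochastic gradient descent

## 1 Introduction

A distributed learning system cannot always trust its workers. Messages may be damaged in transit, and some machines may be controlled by an attacker. Learning under such faults is known as Byzantine learning (BL).

Synchronous BL is well developed. Some methods aggregate gradients robustly (Chen et al., 2017; Allouah et al., 2023), and others filter workers by their history (Allen-Zhu et al., 2021). Worker momentum removes the error floor caused by sampling noise (Karimireddy et al., 2021). Shi et al. (2025) and Ruan et al. (2026) give tight bounds for classes of methods built on robust aggregators. Dorfman et al. (2024) allow a limited number of changes in the set of Byzantine workers.

Less is known about asynchronous BL (ABL). Kardam (Damaskinos et al., 2018) filters incoming gradients, and Zeno++ (Xie et al., 2020) tests them on data held by the server. Dahan and Levy (2024) obtain vanishing error for convex i.i.d. problems, assuming regular delays and a bounded fraction of Byzantine updates. For non-convex problems, the most recent result we know is Throttle (Otsuka et al., 2026). It needs no delay bound, but it assumes i.i.d. data, bounded stochastic gradients and a fixed Byzantine set, and its guarantee has a non-vanishing term.

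The closest work is Yang and Li (2020), which introduces BASGD and its momentum variant. Their general bound has non-vanishing terms proportional to $d\sigma$, $d\kappa$ and $d^{3/2}\tau_{\max}$, where $d$ is the dimension, $\sigma$ the noise level and $\kappa$ the heterogeneity. Their sharper bounds have the form $O(\tau_{\max}/\sqrt T)+A_1$, where the constant $A_1$ depends on the aggregation rule. All of these bounds assume bounded gradients.

Without faults, staleness costs only an additive $O(\tau_{\max}/T)$ (Stich and Karimireddy, 2020). Yang and Li leave open what it costs in ABL. We answer this question with the following contributions.

- We propose AASGD. Under the fault and delay conditions of BASGD, with $r\le B/3$, its error is $O(\kappa^2+\sigma\sqrt{\tau/T}+\tau/T)$, where $\tau=\tau_{\max}+1$. The dimension, the gradient bound and the noise floor all disappear.
- We prove a lower bound for all randomized methods. It matches the best tuning of AASGD simultaneously in $m,B,r,\tau,\sigma,\kappa,T$ and the number of heavily delayed workers, with no logarithmic gap.
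- We show that the additive rate $\tau/T$ is attainable when the Byzantine set is fixed. When the set may move, staleness must enter the $1/\sqrt T$ term.

## 2 Preliminary

This section specifies the protocol and the adversary.

### 2.1 Distributed Learning Framework

A server with no data and $m$ workers solve
$$\min_{w\in\mathbb R^d}F(w)=\frac1m\sum_{k=1}^mF_k(w),\qquad F_k(w)=\mathbb E_{z\sim\mathcal D_k}f(w;z).$$
Every worker always has one pending message. Iteration $t=1,\dots,T$ has three steps.

1. A set $\mathcal A_t$ of at least $B$ distinct workers *reports*: their pending messages reach the server.
2. The server replies to each of them.
3. Each of them may draw one fresh instance, compute one stochastic gradient, and form its next message.

Iteration $0$ consists of steps 2 and 3 for all workers. After iteration $T$ the server outputs a point $\hat w$. A *method* is any randomized rule for the replies, query points, messages and output that uses only the information held by the party concerned.

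With $|\mathcal A_t|=B$, this is an iteration of BASGD whose $B$ buffers are assigned in order of arrival. Allowing $|\mathcal A_t|>B$ also covers the longer iterations produced by a fixed assignment. Repeated messages from one worker within an iteration are ignored.

### 2.2 Byzantine Worker

As in Yang and Li (2020), being Byzantine is a property of a worker at an iteration.

**Definition 1 ($(r,s,\tau)$-adversary).** At iteration $t$ the adversary chooses $\mathcal A_t$ and replaces at most $r$ of the reported messages by arbitrary values. It may use everything generated so far, including pending messages, but not future draws. In any $\tau$ consecutive iterations, at most $s$ workers fail to report. These workers are called *heavily delayed*.

The server sees $\mathcal A_t$ but is not told which messages were replaced. Corruption affects messages and leaves local memory intact. A permanently malicious worker is one whose every message is replaced. We read the fault and delay conditions of BASGD as $s\le r$ and $\tau=\tau_{\max}+1$, but we allow any $s\ge0$.

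**Definition 2 ($(\tau,Q)$-regular).** An adversary is $(\tau,Q)$-regular if, in any $\tau$ consecutive iterations, all but at most $Q$ workers report at least once and have none of their messages replaced.

An $(r,s,\tau)$-adversary is $(\tau,s+r\tau)$-regular and $(1,m-B+r)$-regular. If it only corrupts a fixed set of $r$ workers, it is also $(\tau,s+r)$-regular.

Throughout, $r<B/2$, and we write
$$\varphi=1-2r/B,\qquad \lambda=1-B/m .$$

## 3 Accumulated Asynchronous SGD

When gradients are accumulated on the server, a corrupted message destroys a sample for good. AASGD accumulates them on the workers, so any later intact message restores the whole sum. Its two components are the accumulator and the aggregation function.

### 3.1 Accumulator

AASGD runs in stages of $N+2\tau$ iterations and keeps the parameter $w^i$ fixed during stage $i$. A reply is either *idle*, in which case the worker resends its message, or a *job* $(i,w^i,a)$ with a weight $a\ge0$.

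On its first job of a stage, worker $k$ clears its memory. On every job it draws $z\sim\mathcal D_k$ and updates
$$u_k\leftarrow u_k+a\nabla f(w^i;z).$$
Its message contains $u_k$. Each weight is fixed before the corresponding instance is drawn, so the order of arrivals cannot bias the accumulated noise.

Number the iterations of a stage from $1$. Let $a_{k,t}$ be the weight sent to worker $k$ at iteration $t$, or zero if no job is sent. Put $a_k=\sum_ta_{k,t}$ and $W=\sum_ka_k$.

All replies in the last $\tau$ iterations are idle. Let $\hat u_k$ be the first accumulator received from worker $k$ in these iterations. Set $\hat u_k=0$ if there is none or if $a_k=0$.

### 3.2 Aggregation Function

Let $\mathrm{Trim}_Q(\hat u)$ be the sum of $\hat u_1,\dots,\hat u_m$ after deleting $Q$ vectors of largest norm. We use one of two rules.

**Sample rule.** Let $b=\lfloor\varphi BN/(24Q)\rfloor$, with $b=\infty$ if $Q=0$. In each iteration $t\le N$, the first $B$ reporting workers receive jobs. A worker's first $b$ jobs have weight $1$, and its later jobs have weight $0$.

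The worker also splits its gradients of the stage into consecutive blocks of $b$, and adds the average of its last complete block to its message. A message is *mature* if the server answers it with a job of weight $0$. The aggregate is
$$G=\begin{cases}\mathrm{Trim}_Q(\hat u)/W,&W\ge\varphi BN/2,\\ \text{a geometric median of the block averages in the mature messages},&\text{otherwise.}\end{cases}$$
In the first case the work is spread over many workers, and losing $Q$ of them is harmless. In the second case a few workers did most of the work, so their own averages are accurate.

**Worker rule.** Every worker $k$ that reports at an iteration $t\le N+\tau$ receives a job of weight
$$a_{k,t}=\#\{j\in\{1,\dots,N\}:\ t\text{ is the first of the iterations }j,\dots,j+\tau-1\text{ in which }k\text{ reports}\}.$$
The aggregate is $G=\mathrm{Trim}_Q(\hat u)/(mN)$. This rule gives slow and fast workers the same total weight, unless they are heavily delayed.

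> **Algorithm 1 (AASGD).** Input: $w^0,N,\tau,Q$ and a rule. Let $I=\lfloor T/(N+2\tau)\rfloor$.
>
> For $i=0,\dots,I-1$: run one stage at $w^i$, compute $G$, and set $w^{i+1}=w^i-G/L$.
>
> Output a uniformly random element of $\{w^0,\dots,w^{I-1}\}$, or $w^0$ if $I=0$.

No reply depends on messages that arrive later in the same iteration. The server can therefore answer each worker at once.

Several ingredients come from earlier work. Fixing the query point and averaging over either samples or workers is the idea of Rennala and Malenia SGD (Tyurin and Richtárik, 2023). Deleting the largest norms is comparative gradient elimination (Gupta et al., 2021). Geometric medians of averages appear in Chen et al. (2017). Wang and Ji (2024) derive aggregation weights from truncated participation intervals.

## 4 Convergence

We give one upper bound for each rule and then the minimax theorem. Proofs are in Appendix A. The assumptions are those of Yang and Li (2020), without their gradient bound.

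**Assumption 1 (Lower bound).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Bounded bias).** $\|\nabla F_k(w)-\nabla F(w)\|\le\kappa$ for all $k$ and $w$.

**Assumption 3 (Bounded variance).** For $z\sim\mathcal D_k$, the gradient $\nabla f(w;z)$ has mean $\nabla F_k(w)$, and $\mathbb E\|\nabla f(w;z)-\nabla F_k(w)\|^2\le\sigma^2$.

**Assumption 4 ($L$-smoothness).** $\nabla F$ is $L$-Lipschitz.

These assumptions hold throughout, with $L,\Delta>0$. We write $\nu=L\Delta/T$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide only absolute constants.

**Lemma 1.** If $Q\le m$ and $\hat u_k=u_k$ for all but at most $Q$ indices, then
$$\Big\|\mathrm{Trim}_Q(\hat u)-\sum_ku_k\Big\|\le3\max_{|J|\le Q}\sum_{k\in J}\|u_k\|.$$

**Lemma 2.** Let the adversary be $(\tau,Q)$-regular, and put $\mu=\min\{1,(m-B+Q)/m\}$. Conditionally on the history before stage $i$,
$$\|G-\nabla F(w^i)\|\le\tfrac14\|\nabla F(w^i)\|+X,$$
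where $X\ge0$ satisfies the following.

(a) For the sample rule with $N\ge24Q/(\varphi B)$,
$$\mathbb EX^2\lesssim\varphi^{-4}\Big(\mu^2\kappa^2+\frac{(Q+1)\sigma^2}{BN}\Big).$$

(b) For the worker rule with $Q\le m/16$,
$$\mathbb EX^2\lesssim\frac{Q^2\kappa^2}{m^2}+\frac{(Q+1)(1+\lambda\tau)\sigma^2}{mN}.$$

**Theorem 1.** Let the adversary be $(\tau,Q)$-regular. With the sample rule and
$$N=\Big\lceil\max\Big\{1,\ \frac{24Q}{\varphi B},\ \sigma\sqrt{\frac{Q+1}{B\nu}}\Big\}\Big\rceil,$$
AASGD satisfies
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\varphi^{-4}\Big(\mu^2\kappa^2+\sigma\sqrt{\frac{(Q+1)\nu}{B}}+\Big(\tau+\frac QB\Big)\nu\Big).$$

For $s\le r\le B/3$, taking $Q=s+r\tau$ gives
$$\mathbb E\|\nabla F(\hat w)\|^2=O\Big(\kappa^2+\sigma\sqrt{\frac{\tau L\Delta}{T}}+\frac{\tau L\Delta}{T}\Big).$$
This is the direct counterpart of the BASGD theorems. The factor $\tau$ in the leading term becomes $\sqrt\tau$, and the error tends to zero for i.i.d. data.

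If the Byzantine set is fixed, we may take $Q=s+r$. The vanishing terms then become $\sigma\sqrt{(r+1)L\Delta/(BT)}+\tau L\Delta/T$, so staleness is additive, as it is without faults.

The worker rule lowers the floor below $\kappa^2$ even when $B\ll m$.

**Theorem 2.** Let the adversary be $(\tau,Q)$-regular with $Q\le m/16$. With the worker rule and
$$N=\Big\lceil\max\Big\{1,\ \sigma\sqrt{\frac{(Q+1)(1+\lambda\tau)}{m\nu}}\Big\}\Big\rceil,$$
AASGD satisfies
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\frac{Q^2\kappa^2}{m^2}+\sigma\sqrt{\frac{(Q+1)(1+\lambda\tau)\nu}{m}}+\tau\nu .$$

Our main theorem says that no method improves on the best of these bounds. Define the minimax error
$$\mathcal R=\inf_{\text{methods}}\ \sup\ \mathbb E\|\nabla F(\hat w)\|^2 .$$
The supremum is over all dimensions, all problems satisfying Assumptions 1–4, and all $(r,s,\tau)$-adversaries.

**Theorem 3.** Let $\tau\ge4m/B$, $P=m-B+r$ and $Q=s+r\tau$. Define
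$$\begin{aligned}
E_1&=\frac{P^2\kappa^2}{m^2}+\sigma\sqrt{\frac{(P+1)\nu}{B}}+\frac mB\,\nu,\\
E_2&=\frac{P^2\kappa^2}{m^2}+\sigma\sqrt{\frac{(Q+1)\nu}{B}}+\tau\nu,\\
E_3&=\frac{Q^2\kappa^2}{m^2}+\sigma\sqrt{\frac{(Q+1)(1+\lambda\tau)\nu}{m}}+\tau\nu,
\end{aligned}$$
and let $M=\min\{L\Delta,E_1,E_2,E_3\}$. Then
$$M\lesssim\mathcal R\lesssim\varphi^{-4}M .$$
In particular, $\mathcal R=\Theta(M)$ for $r\le B/3$. The lower bound holds even for finite sums with $\|\nabla F\|\le2\sqrt{L\Delta}$, and even if corrupted messages are merely erased.

The three expressions correspond to three strategies: never waiting for slow workers, waiting and weighting samples equally, and waiting and weighting workers equally. The condition on $\tau$ is mild, since iterations of size $B$ force $\tau\ge(m-s)/B$.

For $s\le r\le B/3$, Theorem 3 gives the cost of staleness as follows.

**I.i.d. data.** Let $\kappa=0$, $\sigma>0$ and $B\le m/2$. For all large $T$,
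$$\mathcal R=\Theta\Big(\sigma\sqrt{\frac{\min\{r\tau+1,\,m\}\,L\Delta}{BT}}\Big).$$
For $r=0$ this is the classical rate, although the order of arrivals is adversarial. A single corrupted message per iteration already multiplies it by $\sqrt{\min\{\tau,m\}}$.

**Few buffers.** The BASGD theorems take $B=O(r)$. Then $P,Q\gtrsim m$, and
$$\mathcal R=\Theta\Big(\min\Big\{L\Delta,\ \kappa^2+\sigma\sqrt{\frac{mL\Delta}{BT}}+\frac{mL\Delta}{BT}\Big\}\Big).$$
The maximum staleness drops out, and only the typical staleness $m/B$ remains.

**Error below the heterogeneity level.** Let $r\ge1$, $B\le m/2$ and $E_3\le\min\{\kappa^2,L\Delta\}$. Then
$$\mathcal R=\Theta\Big(\frac{r^2\tau^2\kappa^2}{m^2}+\sigma\tau\sqrt{\frac{rL\Delta}{mT}}+\frac{\tau L\Delta}{T}\Big).$$
In this regime a term of order $\tau/\sqrt T$ is unavoidable.

The adversaries in Theorem 3 choose the order of arrivals after seeing the samples. If $r$ is at least logarithmic in $T$, staleness enters the $1/\sqrt T$ term even without this power.

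**Proposition 1.** Let $r\ge2\log_2(T+1)$ and $\tau\le T$. Restrict $\mathcal R$ to $(r,0,\tau)$-adversaries whose sequence $(\mathcal A_t)$ is independent of the samples and of the method.

(a) If $B$ divides $m$ and $\tau=2m/B$, then $\mathcal R\gtrsim\min\{L\Delta,\ \sigma\sqrt{r\tau\nu/B}\}$.

(b) If $B\le m/2$ and $\tau\ge4m/B$, then $\mathcal R\gtrsim\min\{L\Delta,\ \kappa^2,\ \sigma\tau\sqrt{r\nu/m}\}$.

## 5 Conclusion

We determined the minimax error of non-convex ABL with a per-iteration fault budget and showed that AASGD attains it. Staleness and corruption interact through $s+r\tau$, which measures how many workers the adversary can cut off from the server. Our lower bounds use a moving Byzantine set, and we do not claim optimality when the set is fixed. The sharp dependence on $\varphi$ as $r$ approaches $B/2$ also remains open.

## Appendix A. Proof Details

### A.1 Proof of Lemma 1

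Let $\mathcal C$ be a set of exactly $Q$ indices outside which $\hat u_k=u_k$, and let $\mathcal E$ be the deleted set. Then
$$\mathrm{Trim}_Q(\hat u)-\sum_ku_k=\sum_{k\in\mathcal C\setminus\mathcal E}\hat u_k-\sum_{k\in\mathcal E\setminus\mathcal C}u_k-\sum_{k\in\mathcal C}u_k .$$
The first two sums have equally many terms. Each term of the first was kept and each term of the second was deleted. Hence
$$\sum_{k\in\mathcal C\setminus\mathcal E}\|\hat u_k\|\le\sum_{k\in\mathcal E\setminus\mathcal C}\|u_k\|,$$
and the triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Put $y=\nabla F(w^i)$ and $\beta_k=\nabla F_k(w^i)-y$. Then $\|\beta_k\|\le\kappa$ and $\sum_k\beta_k=0$.

Let $\xi_{k,t}$ be the gradient noise in the job sent to worker $k$ at iteration $t$, or zero if there is no such job. In the order they are drawn, these vectors are martingale differences. So for bounded coefficients $c_{k,t}$, each fixed before its own draw,
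$$\mathbb E\Big\|\sum_{k,t}c_{k,t}\xi_{k,t}\Big\|^2\le\sigma^2\,\mathbb E\sum_{k,t}c_{k,t}^2 .\tag{1}$$

The final accumulator is $u_k=a_k(y+\beta_k)+Z_k$, where $Z_k=\sum_ta_{k,t}\xi_{k,t}$. If $a_k>0$, every message of worker $k$ in the last $\tau$ iterations contains it. By regularity, $\hat u_k=u_k$ for all but at most $Q$ workers.

If $a_k\le\bar a$ for all $k$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\Big\|\mathrm{Trim}_Q(\hat u)-\sum_ka_k(y+\beta_k)\Big\|\le3Q\bar a(\|y\|+\kappa)+Y,\tag{2}$$
where $Y=\|\sum_kZ_k\|+3(Q\sum_k\|Z_k\|^2)^{1/2}$. By (1),
$$\mathbb EY^2\le18(Q+1)\sigma^2\,\mathbb E\sum_{k,t}a_{k,t}^2 .\tag{3}$$

**Part (a).** The condition on $N$ gives $b\ge1$ and $1/b\le48Q/(\varphi BN)$. There are exactly $BN$ jobs, so $\sum a_{k,t}^2\le BN$.

*Suppose $W\ge\varphi BN/2$.* Take $\bar a=\min\{b,N\}$. Then $12Q\bar a\le W\le m\bar a$, so $Q\le m$. Dividing (2) by $W$ gives
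$$\|G-y\|\le\tfrac14\|y\|+\frac{\|\sum_ka_k\beta_k\|+3Q\bar a\kappa}{W}+\frac{2Y}{\varphi BN}.\tag{4}$$
The middle term is at most $5\kappa/4$. By (3), the last term has second moment at most $72(Q+1)\sigma^2/(\varphi^2BN)$.

*Suppose $W<\varphi BN/2$.* There are $BN-W$ mature messages, of which at most $rN$ are corrupted. The intact ones therefore outnumber the corrupted ones by at least $BN-W-2rN>\varphi BN/2$.

Let $v$ range over the received block averages. The geometric median satisfies $\sum\|v-G\|\le\sum\|v-y\|$. Use $\|v-G\|\ge\|G-y\|-\|v-y\|$ for intact messages, and $\|v-G\|\ge\|v-y\|-\|G-y\|$ for corrupted ones. This gives
$$\frac{\varphi BN}{2}\|G-y\|\le2\sum_{\text{intact}}\|v-y\| .$$

Let $V$ be the sum, over all blocks of all workers, complete or not, of the squared norm of the block's total noise. The block containing a job is known before its draw, so (1) gives $\mathbb EV\le\sigma^2BN$.

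Every intact mature message carries a complete block of this stage, and each block appears in at most $b$ mature messages. Their squared noise norms therefore sum to at most $V/b$. By Cauchy–Schwarz,
$$\|G-y\|\le\frac{4\kappa}\varphi+\frac4\varphi\sqrt{\frac{V}{bBN}} .\tag{5}$$
The last term has second moment at most $16\sigma^2/(\varphi^2b)\lesssim Q\sigma^2/(\varphi^3BN)$.

Let $X$ be the sum of the noise terms in (4) and (5) and a deterministic bound on the terms containing $\kappa$. This definition does not depend on which case occurs. It remains to show that those terms are $O(\mu\kappa/\varphi^2)$.

- If $b<N$, then $Q>\varphi B/24$. Hence $\mu\ge\varphi/24$, and the claim follows.
- If $b\ge N$, every job has weight $1$. Then $W=BN$ and only (4) occurs. Moreover,
$$\Big\|\sum_ka_k\beta_k\Big\|=\Big\|\sum_k(N-a_k)\beta_k\Big\|\le(m-B)N\kappa .$$
The middle term of (4) is thus at most $\kappa\min\{5/4,\ 3(m-B+Q)/B\}$. This is at most $6\mu\kappa$, as one sees by treating $B\ge m/2$ and $B<m/2$ separately.

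**Part (b).** Each $j\le N$ contributes $1$ to $a_k$ if worker $k$ reports in iterations $j,\dots,j+\tau-1$, and $0$ otherwise. Therefore $a_k\le N$ and $\sum_k(N-a_k)\le QN$. Since $\sum_kN(y+\beta_k)=mNy$, inequality (2) gives
$$\|G-y\|\le\frac{4Q}{m}(\|y\|+\kappa)+\frac{Y}{mN}.$$

Every $j\ne t$ counted by $a_{k,t}$ is an iteration in which worker $k$ does not report. There are at most $(m-B)N$ such pairs $(k,j)$. As $a_{k,t}\le\tau$,
$$\sum a_{k,t}^2\le\sum a_{k,t}+\tau\sum(a_{k,t}-1)_+\le mN(1+\lambda\tau).$$
Now apply (3) and $4Q/m\le1/4$. ∎

### A.3 Proof of Theorems 1 and 2

Let $y=\nabla F(w^i)$. Smoothness and Lemma 2 give
$$F(w^{i+1})\le F(w^i)-\frac{\|y\|^2-\|G-y\|^2}{2L}\le F(w^i)-\frac{\frac78\|y\|^2-2X^2}{2L}.$$
Let $\bar X^2$ denote the bound on $\mathbb EX^2$ in Lemma 2. If $I\ge1$, then $I\ge T/(2(N+2\tau))$. Taking expectations and summing over stages yields
$$\mathbb E\|\nabla F(\hat w)\|^2\le5(N+2\tau)\nu+3\bar X^2 .$$
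If $I=0$, the same inequality follows from $\|\nabla F(w^0)\|^2\le2L\Delta$ and $T<N+2\tau$. Substituting the stated values of $N$ proves both theorems. ∎

### A.4 Proof of the Upper Bound in Theorem 3

Returning $w^0$ gives error at most $2L\Delta$. Theorem 1, applied with the regularity pair $(1,P)$, gives $O(\varphi^{-4}E_1)$.

If $Q\le P$, then $\mu\le2P/m$ and $Q/B\le\tau$, so Theorem 1 gives $O(\varphi^{-4}E_2)$. If $Q>P$, then $E_1\le E_2$.

If $Q\le m/16$, Theorem 2 gives $O(E_3)$. Otherwise $P\le16Q$. Since $\tau\ge m/B$ implies $(1+\lambda\tau)/m\ge1/B$, we then have $E_1\le256E_3$. ∎

### A.5 Reduction to a Counting Game

Fix a non-empty set $S$ of workers, called *carriers*, and a number $p$ with $1/p\in\mathbb N$. Each gradient evaluation has a coin $z$. The coins are independent Bernoulli($p$) variables for carriers and are $0$ for other workers. We may assume that workers evaluate a gradient whenever allowed, since they can ignore the result.

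Each worker has a *level* $\ell_k$, and there is a *public level* $\ell$. All start at $0$. An evaluation by worker $k$ has level $j=\max\{\ell_k,\ell\}$ and sets $\ell_k\leftarrow j+z$. A worker is *ahead* if $\ell_k>\ell$. Only carriers can be ahead.

A *level adversary* is an $(r,s,\tau)$-adversary with three properties:

- It acts only on the coins and on its own randomness.
- It may raise $\ell$ before any iteration.
- It erases the message of every reporting worker that is ahead, and leaves the other messages intact.

Let $\ell_T$ be the final public level.

**Lemma 3.** There are absolute constants $c_1,c_2\ge1$ with the following property. Let $\varepsilon>0$, $\gamma=m/|S|$ and $K=\lfloor L\Delta/(c_2\varepsilon^2)\rfloor\ge1$. Suppose that

1. $(1/p-1)(c_1\gamma\varepsilon)^2\le\sigma^2$;
2. $|S|=m$ or $c_1\gamma\varepsilon\le\kappa$;
3. some level adversary has $\mathbb E\ell_T\le K/2$.

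Then against this adversary every method has error at least $\varepsilon^2/16$ on some finite-sum problem that satisfies Assumptions 1–4 and $\|\nabla F\|\le2\sqrt{L\Delta}$.

*Proof.* The chain function and its random embedding are due to Carmon et al. (2020). Hiding its next link behind a coin, using a smooth gate, is due to Arjevani et al. (2023).

**The chain.** Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. For $x\in\mathbb R^K$, with $x_0=1$, put
$$H(x)=\sum_{i=1}^Kh_i(x),\qquad h_i(x)=\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i).$$
We use the following facts (Carmon et al., 2020, Lemmas 1–3; Arjevani et al., 2023, Lemma 2).

- The functions $\Psi,\Phi,\Psi',\Phi'$ are bounded.
- $H(0)-\inf H\le12K$.
- $\nabla H$ is $152$-Lipschitz, and $\|\nabla H\|\le23\sqrt K$.
- If $|x_K|<1$, then some $j$ has $|x_j|<1$ and $|\partial_jH(x)|>1$.

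Define
$$\chi_i(x)=\Big(1-16\sum_{j\ge i}\big(|x_j|-\tfrac14\big)_+^2\Big)_+^2,\qquad H_1=\sum_i\chi_ih_i,\qquad H_0=H-H_1 .$$
Each $\chi_i$ is continuously differentiable, with $0\le\chi_i\le1$ and $\|\nabla\chi_i\|\le16$. The gradient of $\chi_ih_i$ vanishes unless $|x_{i-1}|>1/2$ and $|x_j|<1/2$ for all $j\ge i$. At most one $i$ satisfies this, so $\|\nabla H_1\|\le c_1$ for an absolute constant $c_1$.

Suppose $|x_i|\le1/4$ for all $i>j$. Then $\chi_i=1$ and $\nabla\chi_i=0$ for $i>j$, and $\nabla h_i=0$ for $i>j+1$. The coordinates beyond $j$ contribute nothing to any $\chi_i$ or its gradient. On this set we therefore have:

$(\ast)$ $\nabla H_0(x)$ depends only on, and is supported on, the first $j$ coordinates. The same holds for $\nabla H_1(x)$ with $j+1$ coordinates.

**The problem.** Translate so that $w^0=0$. Let $U\in\mathbb R^{d\times K}$ have uniformly random orthonormal columns $U_1,\dots,U_K$. Put
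$$\rho=230\sqrt K,\qquad\alpha(w)=\sqrt{1+\|w\|^2/\rho^2},\qquad\pi(w)=w/\alpha(w).$$
The Jacobian of $\pi$ is $(\mathrm{Id}-\pi\pi^\top/\rho^2)/\alpha$. It has norm at most $1/\alpha$ and is $O(1/\rho)$-Lipschitz.

Let $\omega\ge0$ be the function with $\omega(0)=0$ and $\nabla\omega(w)=\frac w5\min\{1,\rho/\|w\|\}$. Define
$$\hat H(w)=H(U^\top\pi(w))+\omega(w).$$
Then $\hat H$ is $L_0$-smooth for an absolute constant $L_0\ge152$. Also $\hat H(0)-\inf\hat H\le12K$ and $\|\nabla\hat H\|\le69\sqrt K$.

We claim that $\|\nabla\hat H(w)\|\ge1/2$ whenever $x=U^\top\pi(w)$ has $|x_K|<1$. If $\|w\|\ge\rho/2$, the norm is at least $23\sqrt K(1-2/\sqrt5)>1/2$. Otherwise $\alpha\le\sqrt5/2$, and for the index $j$ in the last fact above,
$$|\langle U_j,\nabla\hat H(w)\rangle|\ge\frac{1-1/20}{\alpha}-\frac\alpha5>\frac12 .$$

For a coin value $z$, define the loss
$$f(w;z)=\frac{L_0\varepsilon^2}{L}\Big[\Big(H_0+\frac{\gamma z}{p}H_1\Big)\big(U^\top\pi(\tilde w)\big)+\omega(\tilde w)\Big],\qquad\tilde w=\frac{Lw}{L_0\varepsilon}.$$
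Each worker holds $1/p$ instances. A carrier has one instance with $z=1$, and all remaining instances have $z=0$.

The average objective is $F(w)=L_0\varepsilon^2\hat H(\tilde w)/L$. With $c_2=12L_0$, it satisfies Assumptions 1 and 4, and $\|\nabla F\|\le69\varepsilon\sqrt K\le2\sqrt{L\Delta}$. The variance is at most $(1/p-1)(c_1\gamma\varepsilon)^2$. The bias is at most $c_1\gamma\varepsilon$, and is zero if $|S|=m$. Thus Assumptions 2 and 3 hold.

**What the method learns.** Condition on all coins and on the randomness of the method and the adversary. The schedule, the erasures and the levels are now fixed, while $U$ is still uniform.

Consider an auxiliary run in which an evaluation of level $j$ with coin $z$ is answered as if $U_i=0$ for all $i>j+z$. By induction over this run, the state of worker $k$ is a function of $(U_i)_{i\le\ell_k}$, and the state of the server is a function of $(U_i)_{i\le\ell}$. The second statement uses the fact that intact messages come only from workers with $\ell_k\le\ell$.

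Hence a query point of level $j$ is a function of $(U_i)_{i\le j}$. The same is true of the output, which we assign level $\ell_T$.

Given $U_1,\dots,U_j$, each $U_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. Since $\|\pi\|\le\rho$, every such point $w$ satisfies
$$\Pr\big[|\langle U_i,\pi(\tilde w)\rangle|>1/4\big]\le\frac{16\rho^2}{d-K}.$$
There are at most $m(T+1)+1$ points. For $d$ large enough, with probability at least $1/2$ none of these events occurs.

In that case $(\ast)$ shows that every auxiliary answer is the true answer, so the two runs coincide. If also $\ell_T<K$, the output has $\|\nabla F(\hat w)\|\ge\varepsilon/2$.

Markov's inequality gives $\Pr[\ell_T<K]\ge1/2$. The error averaged over $U$ is therefore at least $\varepsilon^2/16$, and some fixed $U$ attains this. ∎

### A.6 Proof of the Lower Bound in Theorem 3

Put
$$\theta=\lfloor\tau/2\rfloor,\qquad q=\min\{P,\ s+r\lfloor\tau/4\rfloor\}.$$
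Since $\tau\ge4$, we have $\theta\ge\tau/4$, $q\ge r$ and $q\ge\min\{P,Q\}/8$.

Let $n_+$ be the number of evaluations with coin $1$. The potential $\sum_k(\ell_k-\ell)_+$ starts at zero and increases by exactly $z$ at each evaluation. Raising $\ell$ by one decreases it by the number of workers ahead. Thus, for every $j\ge0$,
$$\#\{\text{unit raises made while more than }j\text{ workers are ahead}\}\le\frac{n_+}{j+1}.\tag{6}$$

We use two adversaries. Both keep the workers in a queue. In each iteration they scan it from the front, select the first $B$ workers that are not skipped, and move these to the back.

**Adversary I.** Before each scan, raise $\ell$ one unit at a time until at most $q$ workers are ahead. Skip a worker that is ahead if $r$ such workers have already been selected in this iteration.

In the variant *with rest*, used only when $|S|=m-B$, also skip a carrier for the $\theta-1$ iterations after each of its evaluations.

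The scan always finds $B$ workers. Without rest, at most $q-r\le m-B$ are skipped. With rest, the $B$ non-carriers are never skipped. At most $r$ messages are erased per iteration, and (6) gives
$$\ell_T\le n_+/(q+1).$$

We check the delay condition. Fix a window of $\tau$ iterations and a worker $k$ that does not report in it. It is not resting in at least $\tau/2$ of these iterations. In each of those, one of two things happens:

- $B$ workers in front of $k$ are selected;
- $k$ is ahead, and $r$ workers that are ahead and in front of $k$ are selected.

Selected workers move behind $k$, so the first event happens fewer than $m/B\le\tau/4$ times. The second therefore happens more than $\tau/4$ times.

A worker cannot become ahead without being selected. Hence, at the first scan of the window, every worker that fails to report was ahead, and so were at least $r\tau/4$ workers that do report. The number failing to report is thus at most $q-r\tau/4\le s$.

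**Adversary II.** Skip every worker that is ahead. Before scan $t$, raise $\ell$ by one if $\theta$ divides $t$ or if more than $m-B$ workers are ahead.

Workers that are ahead make no evaluations, so $\ell_k\le\ell+1$ always, and nobody is ahead after a raise. The scan therefore finds $B$ workers, and nothing is erased.

Every window of $\tau$ iterations has a raise among its first $\theta$ iterations. From then on, a worker that has not yet reported is never skipped. It waits fewer than $m/B\le\tau/4$ further iterations, so every worker reports in the window. By (6),
$$\ell_T\le\min\Big\{T,\ \frac T\theta+\frac{n_+}{m-B+1}\Big\}.$$
If $|S|\le m-B$, only the periodic raises occur, so $\ell_T\le T/\theta$.

**Six cases.** Assume $M>0$. Put $\Gamma=L\Delta/M\ge1$, so that $T=\Gamma M/\nu$. Let $\varepsilon^2=cM$, with $c\le1$ chosen below. We use either $p=1$ or
$$p=p_\varepsilon:=\frac1{1+\lfloor\sigma^2/(c_1\gamma\varepsilon)^2\rfloor}\le\frac{c_1^2\gamma^2M}{\sigma^2}.$$
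Both choices satisfy condition 1 of Lemma 3.

The mean of $n_+$ is $p$ times the expected number of carrier evaluations. That number is at most $m+BT$, and with rest it is at most $\lambda m(1+T/\theta)$. This gives the following table.

| Case | Condition | Size of $S$ | $p$ | Adversary | Bound on $\mathbb E\ell_T$ |
|---|---|---|---|---|---|
| 1 | $m\nu/B\ge M/3$ | $m$ | $1$ | II | $2+3BT/m$ |
| 2 | $\sigma^2(q+1)\nu/B\gtrsim M^2$ | $m$ | $p_\varepsilon$ | I | $2pBT/(q+1)$ |
| 3 | $\sigma^2(m-B+1)\nu/B\gtrsim M^2$ and $\tau\nu\gtrsim M$ | $m$ | $p_\varepsilon$ | II | $2pBT/(m-B+1)+4T/\tau$ |
| 4 | $q^2\kappa^2/m^2\gtrsim M$ | $q$ | $1$ | I | $0$ |
| 5 | $\lambda^2\kappa^2\gtrsim M$ and $\tau\nu\gtrsim M$ | $m-B$ | $1$ | II | $4T/\tau$ |
| 6 | $\lambda^2\kappa^2\gtrsim M$, $\tau\le T$ and $\sigma^2(q+1)\lambda\tau\nu/m\gtrsim M^2$ | $m-B$ | $p_\varepsilon$ | I with rest | $5p\lambda mT/(\tau(q+1))$ |

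In Case 1 we use $\ell_T\le T$ if $m\le2B$, and the other bound for Adversary II if $m>2B$. Cases 2 and 3 are used only when Case 1 fails, which implies $m\le BT$. In Case 4 there are only $q$ carriers, so no raise occurs.

Substitute $T=\Gamma M/\nu$ and the bound on $p_\varepsilon$. In every row $\mathbb E\ell_T\lesssim\Gamma$, with a constant independent of $c$. In Cases 4–6 we also have $\gamma^2M\lesssim\kappa^2$.

For $c\le1/c_2$ we have $K\ge\Gamma/(2c_2c)$. A sufficiently small absolute $c$ therefore satisfies conditions 2 and 3 of Lemma 3, and $\mathcal R\ge cM/16$.

**The cases are exhaustive.** Each $E_j$ is at least $M$, so one of its three terms is at least $M/3$. Assume that Case 1 fails.

*Suppose $P^2\kappa^2/m^2<M/3$.* From $E_1$ we get $\sigma^2(P+1)\nu/B\ge M^2/9$. From $E_2$ there are two possibilities.

- If $\sigma^2(Q+1)\nu/B\ge M^2/9$, then Case 2 holds.
- If $\tau\nu\ge M/3$, then $P+1\le(m-B+1)+q$ shows that Case 2 or Case 3 holds.

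*Suppose $P^2\kappa^2/m^2\ge M/3$.* If $Q\ge P/2$ or $Q^2\kappa^2/m^2\ge M/3$, then Case 4 holds. Otherwise $r\le Q<P/2$. This gives $m-B>P/2$, so $\lambda^2\kappa^2\ge M/12$. It also gives $q\ge Q/8$.

- If $\tau\nu\ge M/3$, then Case 5 holds.
- If not, then $\tau\le T$, and $E_3$ gives $\sigma^2(Q+1)(1+\lambda\tau)\nu/m\ge M^2/9$. Case 2 holds when $\lambda\tau\le1$, and Case 6 holds when $\lambda\tau>1$. ∎

### A.7 Proof of Proposition 1

Let $\theta=\lfloor\tau/2\rfloor$, so that $\theta B\ge m$. Take $|S|=m$ in (a) and $|S|=m-B$ in (b). In both cases $\gamma\le2$.

Divide time into epochs of $\theta$ iterations, with $B$ slots per iteration. Independently in each epoch, place the carriers in distinct uniformly random slots. Fill the remaining slots with the non-carriers in cyclic order. Every worker reports in every complete epoch, and hence in every window of $\tau$ iterations.

At the start of each epoch, raise $\ell$ until at most $q'=\lfloor r\theta/6\rfloor$ workers are ahead. If more than $r$ workers scheduled in one iteration are ahead, call this an *overflow* and raise $\ell$ until nobody is ahead. This defines a level adversary.

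Each carrier reports once per epoch, so a carrier that is ahead when it reports was already ahead at the start of the epoch. That set is independent of the epoch's slots. An overflow in a given iteration therefore has probability at most
$$\binom{q'}{r+1}\theta^{-(r+1)}\le(e/6)^{r+1}\le2^{-r}\le(T+1)^{-2}.$$

The public level never exceeds the largest worker level, so $\ell_T\le T+1$ always. Together with (6), this gives
$$\mathbb E\ell_T\le1+\frac{pm(2+T/\theta)}{q'+1}\lesssim1+\frac{pmT}{r\tau^2}.$$

Let $M$ now denote the claimed lower bound, and assume $M>0$. In both parts $M\le\sigma\tau\sqrt{r\nu/m}$. With $\varepsilon^2=cM$ and $p=p_\varepsilon$, we obtain $\mathbb E\ell_T\lesssim L\Delta/M$. In (b) we also have $\gamma^2M\le4\kappa^2$. Lemma 3 with a small absolute $c$ completes the proof. ∎
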